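\documentclass[letterpaper,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator*{\val}{val}

\title{\LARGE\bf Reducing Zero-Sum Stochastic Games with Information Acquisition\\
to Perfect Information: Exact Error and Size Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the stochastic games with interactive information acquisition of Zhang and Zhu, agents act on private signals about a state that becomes public one period later.
We study how far these games can be reduced to games whose current state is observed, in the case of two agents, constant-sum payoffs and free signals.
The claim that state-action costs can always reproduce the equilibrium values is false, and we find the exact worst-case error for every number of states and every discount factor.
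We then show that the one-period delay can store an entire game.
Under any finite menus of full-support signals, however accurate, three states and $O(b\sqrt N\log N)$ actions reproduce the values of any zero-sum stochastic game with $N$ states, $b$ actions and deterministic transitions, up to one scale factor and at all discount factors at once.
Two states do not suffice.
Consequently, a game with $d\ge3$ states and $m$ actions can require $d'\log m'=\Omega(dm^2/\log^2m)$ of any zero-sum game with $d'$ observed states and $m'$ actions that has the same value at all discount factors.
For menus of bounded size, this is tight up to a factor $O(\log^3m)$.
\end{abstract}

%=====================================================================
\section{Introduction}

Participants in a networked system often learn its state twice.
A sensor gives a noisy reading in time for the decision, and an exact record arrives afterwards.
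For instance, a carrier routes its fleet using the traffic feed it subscribes to, and sees the actual congestion and its competitor's routes at the end of the day.
Since no uncertainty lasts more than one period, one may hope that such a system is not much harder to analyze than one whose state is observed.

Zhang and Zhu \cite{ZZ} model this situation as a \textit{stochastic game with interactive information acquisition} (SGIA) and solve it by \textit{pipelined perfect Markov Bayesian equilibrium} (PPME).
Their Theorem~3 makes the hope precise.
It asserts that the values of every PPME are also equilibrium values of the same base game under \textit{perfect information}, after each agent is charged a suitable cost that depends on the state and on her own action.
Here, as in \cite{ZZ}, perfect information means that the current state is observed; moves remain simultaneous.

A reduction that keeps the state space would be useful, because the number of states governs the difficulty of a zero-sum stochastic game \cite{Shapley}.
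With a fixed number of observed states, discounted and limit values can be computed in polynomial time \cite{HKLMT}.
With $d$ observed states and $m$ actions per agent, the normalized value converges at rate $O((1-\delta)^{1/m^d})$ as the discount factor $\delta$ tends to one \cite{AO}.
The standard treatment of delay instead enlarges the state to include past actions or common information (e.g., \cite{KE,NGLB}).
For an SGIA it produces $dm^2$ states, and both guarantees are lost.
The negative results we know do not show that this loss is necessary.
Hardness of delayed planning uses a delay that grows with the input \cite{Walsh}, and the examples of \cite{Ziliotto,RZ} keep the state hidden for an unbounded time.

In this work, we consider two agents with constant-sum payoffs and free signals, and we ask what a reduction to perfect information must give up.
If it keeps the base game, it gives up accuracy.
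Theorem~3 of \cite{ZZ} is false, and Theorem~\ref{thm:error} gives its best possible replacement.
For $d\ge2$ states, rewards in $[0,1]$ and $\lambda=1-\delta$, the worst-case error in normalized values is exactly
\begin{equation}\tag{\texttt{ERR}}\label{eq:E}
E(d,\lambda)\equiv\frac12\max\left\{\frac{d-2}{d-1},\ \frac{(d-1)\lambda}{1+(d-1)\lambda}\right\}.
\end{equation}
The error vanishes for patient agents when $d=2$, and is at least $1/4$ when $d\ge3$.

If the reduction keeps the values, it gives up size.
Our main result, Theorem~\ref{thm:sim}, holds for all finite menus of signals with bounded likelihood ratios.
It embeds any zero-sum game with $N$ observed states, $b$ actions and deterministic transitions in a three-state SGIA with $O(b\sqrt N\log N)$ actions.
The values are preserved at every discount factor, up to a fixed and exponentially small scale factor.
Three is the least number of states for which this is possible.
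With $d\ge3$ states and $m$ actions, we obtain equilibrium values that converge like $(1-\delta)^{2^{-n}}$ for $n=\Omega(dm^2/\log^2m)$, whereas observed states allow only $n\le d\log_2m$.
It follows that, for menus of bounded size, the standard enlargement is optimal up to logarithmic factors among reductions to zero-sum games that do not depend on $\delta$ (Theorem~\ref{thm:size}).

The embedding rests on a device that we call \textit{belief auditing}.
The simulated state is stored in the common belief about one hidden bit.
That bit is revealed in every period, so the stored state must be copied forward through the agents' actions.
Each agent reports half of its digits and checks one random digit of the other half, and disagreements are settled by a bet on the hidden bit.
Several ingredients are borrowed.
Beliefs on a geometric scale serve as counters in \cite{Ziliotto,RZ}.
Eliciting a probability by bets is classical \cite{Savage}, and deciding a dispute at a first disagreement is familiar from refereed games \cite{FK}.
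We also use jointly controlled lotteries \cite{AM} and a variant of the game Purgatory \cite{HKM,HIM}.

Section~\ref{sec:model} sets up the model.
Section~\ref{sec:error} treats reductions that keep the base game.
Section~\ref{sec:size} develops belief auditing, derives the size bound, and closes with a discussion.
Proofs are in the Appendix.

%=====================================================================
\section{Problem Formulation and Equilibrium}\label{sec:model}

\subsection{Base Game Model}

A \textit{base game} $\mathtt B$ has two agents $i\in\{1,2\}$ and consists of
\begin{itemize}
\item a finite state set $S$, with $d=|S|$;
\item finite action sets $A_1,A_2$, with $A=A_1\times A_2$;
\item rewards $R_i:S\times A\to\mathbb R$, with $R_1+R_2$ constant;
\item a transition law $T:S\times A\to\Delta(S)$.
\end{itemize}
We write $R=R_1$.
The discount factor is $\delta\in(0,1)$, and $\lambda=1-\delta$.
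Following \cite{ZZ}, the \textit{history} in period $t$ is $h_t=(s_{t-1},a_{t-1})\in H\equiv S\times A$.
The point mass at $s$ is denoted by $e_s$.

An \textit{observed-state game} is a finite zero-sum stochastic game in the sense of Shapley \cite{Shapley}.
All values are normalized by the factor $\lambda$ and, unless indexed, refer to agent~1.

\subsection{Interactive Information Acquisition}

Agent $i$ has a finite type set $\Theta_i$ and a finite \textit{menu} of signaling rules $\tau_i(\cdot|s,g_i)\in\Delta(\Theta_i)$, indexed by $g_i\in G_i$.
Period $t$ runs as follows.
\begin{itemize}
\item[1.] The state $s_t$ is drawn from $T(\cdot|h_t)$ and is hidden.
\item[2.] Each agent privately selects some $g_i\in G_i$ and observes a type drawn from $\tau_i(\cdot|s_t,g_i)$. The two draws are independent given $s_t$.
\item[3.] The agents act simultaneously, and then $(s_t,a_t)$ is announced.
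\end{itemize}
The base game and the menus define an SGIA.
Signals are free; that is, the cognition costs of \cite{ZZ} are zero.

\begin{definition}[Noisy Menus]\label{def:noisy}
The menus are \textup{noisy} if there is an integer $\Lambda\ge1$ such that
$\tau_i(\theta_i|s,g_i)\le\Lambda\,\tau_i(\theta_i|s',g_i)$ for all $i,g_i,\theta_i,s,s'$.
\end{definition}

All finite menus of full-support rules are noisy.
Such a rule may name the true state with probability arbitrarily close to one.

\subsection{Value Functions and Equilibrium}

A stationary strategy of agent $i$ consists of a pure selection policy $\beta_i:H\to G_i$ and a policy $\pi_i(\cdot|\theta_i,h)\in\Delta(A_i)$.
A profile $\langle\beta,\pi\rangle$ has the \textit{history values}
\begin{equation}\tag{\texttt{H}}\label{eq:H}
J_i(h)\equiv\mathbb E\Big[\lambda\sum\nolimits_{t\ge1}\delta^{t-1}R_i(s_t,a_t)\,\Big|\,h_1=h\Big].
\end{equation}

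\begin{definition}[PPME]\label{def:ppme}
A stationary profile is a \textup{PPME} if no agent $i$ can raise $J_i(h)$, at any $h\in H$, by changing $\beta_i$, $\pi_i$, or both.
\end{definition}

The definition in \cite{ZZ} tests a subset of these deviations, so the equilibria constructed below also satisfy it.
Our statements about \textit{every} PPME refer to Definition~\ref{def:ppme}.

A \textit{plan} of agent $i$ is a choice $g_i$ together with a map $\Theta_i\to A_i$.
Let $\Sigma_i$ be her set of plans, and let $P(a|s,\sigma)$ be the probability of $a\in A$ in state $s$ under $\sigma\in\Sigma_1\times\Sigma_2$.
For $p\in\Delta(S)$, consider the equation
\begin{equation}\tag{\texttt{SH}}\label{eq:SH}
\begin{aligned}
v(p)&=\val_{\sigma\in\Sigma_1\times\Sigma_2}\ \sum\nolimits_{s,a}p(s)P(a|s,\sigma)W_v(s,a),\\
W_v(s,a)&\equiv\lambda R(s,a)+\delta\,v\big(T(\cdot|s,a)\big),
\end{aligned}
\end{equation}
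where $\val$ is the value of a matrix game in mixed strategies.

\begin{lemma}\label{lem:shapley}
Equation \eqref{eq:SH} has a unique bounded solution $v_\lambda$ on $\Delta(S)$, and the following hold.
\begin{itemize}
\item[(i)] A bounded solution on a set of beliefs that contains every $T(\cdot|h)$ agrees with $v_\lambda$ on that set.
\item[(ii)] The map $h\mapsto v_\lambda(T(\cdot|h))$ is the value vector of an observed-state game with state set $H$ and action sets $\Sigma_i$, whose data do not depend on $\delta$.
\item[(iii)] A stationary profile is a PPME if and only if, at each $h$, it is a saddle point of the matrix game in \eqref{eq:SH} with $p=T(\cdot|h)$ and $v=v_\lambda$. In that case $J_1(h)=v_\lambda(T(\cdot|h))$.
\end{itemize}
\end{lemma}

Lemma~\ref{lem:shapley} is the standard enlargement of the state; a proof is given in Appendix~\ref{app:shapley}.
Since selection is pure, it does not guarantee a PPME, and we verify existence in each construction.

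%=====================================================================
\section{Reductions That Keep the Base Game}\label{sec:error}

\subsection{Perfect-Information PPME}

Suppose now that both agents observe $s_t$ before acting, and that a \textit{state-action-based} (\texttt{SAB}) cost $C^*_{i,t}(s_t,a_{i,t})\in\mathbb R$ is added to the reward of agent $i$.
The costs are bounded, and they may depend on $t$ and $\delta$.
Policies may depend on $(t,h_t,s_t)$.
As in \cite{ZZ}, a \textit{perfect-information PPME} (PI-PPME) is a profile in which no agent gains by changing her action, or by taking a less informative signal, in any one period.
Let $J^*_{i,t}(h)$ denote its normalized values, costs included.

\begin{definition}[Transformation Error]
The \textup{transformation error} of a PPME with values $J$ is
\[
\inf\ \sup\nolimits_{i,t,h}\big|J_i(h)-J^*_{i,t}(h)\big|,
\]
where the infimum is over all \textup{\texttt{SAB}} costs and all PI-PPME of the same base game with those costs.
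\end{definition}

Theorem~3 of \cite{ZZ} asserts that this error is always zero.

\subsection{The Exact Error}

\begin{theorem}\label{thm:error}
Let $d\ge2$ and $\delta\in(0,1)$.
Consider SGIAs with $d$ states, arbitrary menus, and $R_1=1-R_2\in[0,1]$.
\begin{itemize}
\item[(i)] In every such game, there is $w\in\mathbb R^S$ with $|v_\lambda(p)-w\cdot p|\le E(d,\lambda)$ on $\Delta(S)$, and every PPME has transformation error at most $E(d,\lambda)$.
\item[(ii)] Some such game has a PPME whose transformation error equals $E(d,\lambda)$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:error}.
With two states, the error in total discounted payoff is $E(2,\lambda)/\lambda<1/2$, however patient the agents are.
With three states, it can be at least $1/(4\lambda)$.
As $d$ grows, $E(d,\lambda)$ approaches the error $1/2$ of replacing every value by the constant $1/2$.

The games in (ii) have only one active agent.
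They show where the argument in \cite{ZZ} fails: its last step treats a deviation of a perfectly informed agent as available in the original game.

Part (i) relies on the following inequality, proved in Appendix~\ref{app:approx}.
Write $|x|=\sum_sx(s)$ for $x\in\mathbb R^S_+$.

\begin{lemma}\label{lem:approx}
Let $d\ge2$, and let $f:\mathbb R^S_+\to\mathbb R$ be positively homogeneous with
$0\le f(x+y)-f(x)\le|y|$ for all $x,y\in\mathbb R^S_+$.
Put $\rho=\max_{\Delta(S)}f-\min_{\Delta(S)}f$.
Then some $w\in\mathbb R^S$ satisfies, for all $p\in\Delta(S)$,
\[
2\,|f(p)-w\cdot p|\le1-\max\Big\{\frac1d,\ \frac{\rho}{d-1}\Big\}.
\]
\end{lemma}

%=====================================================================
\section{Reductions That Keep the Values}\label{sec:size}

Theorem~\ref{thm:error} leaves open whether some other small observed-state game has the right values.
In this section, we rule this out by embedding large games in an SGIA with few states.

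\subsection{Belief Auditing}\label{subsec:audit}

Fix integers $N_0,L_1,L_2\ge1$ and put $L=L_1+L_2$.
Let $\mathtt Z$ be an observed-state game with at most $N_02^L$ states, action sets $B_1,B_2$, rewards $r(k,b_1,b_2)\in[-1,1]$, and deterministic transitions $F(k,b_1,b_2)$.
Let $u_\lambda(k)$ be its value.
After adding absorbing states if necessary, we label its states by
\[
k=(c,\ell)\in\{1,\dots,N_0\}\times\{0,1\}^L.
\]
A string $\ell$ is also read as an integer, with $\ell_1$ the most significant digit.
Agent 1 is responsible for the positions $I_1=\{1,\dots,L_1\}$, and agent 2 for $I_2=\{L_1+1,\dots,L\}$.

\textit{States and beliefs.}
Let
\[
S=\big(\{1,\dots,N_0\}\times\{0,1\}\big)\cup\{\bot\},\qquad\top\equiv(1,1).
\]
In a state $(c,x)$, we call $x$ the \textit{hidden bit}.
Fix any noisy menus on $S$, with constant $\Lambda$, and put
\[
K=2\Lambda,\quad\gamma=\tfrac13K^{-2^{L+1}},\quad\omega=\frac{\gamma}{4L},\quad\eta=\omega^{L+1}.
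\]
For $k=(c,\ell)$, let $p_k$ be the belief on $\{(c,0),(c,1)\}$ with
\begin{equation}\label{eq:pk}
p_k(c,1)/p_k(c,0)=K^{-2\ell-1}.
\end{equation}
For $y\in[-1,1]$, let $q_y=\frac{1+y}2e_\top+\frac{1-y}2e_\bot$.
To \textit{settle at $y$} means that agent~1 receives $y$ and the next state is drawn from $q_y$.

\textit{Actions.}
A \textit{regular action} of agent $i$ is a tuple $(b_i,z^i,j_i,\chi_i)$, where
\begin{itemize}
\item $b_i\in B_i$ is a move in $\mathtt Z$;
\item $z^i\in\{0,1\}^{I_i}$ is a report of her own digits of $\ell$;
\item $j_i\in I_{-i}$ is a position of the other agent, and $\chi_i\in\{0,1\}$ is the digit that she claims is there.
\end{itemize}
Agent 1 has one further action, \texttt{stop}.

Two regular actions give a joint report $z=(z^1,z^2)\in\{0,1\}^L$.
Agent $i$ \textit{objects} if $\chi_i\ne z_{j_i}$.
Let $\nu(z,j)$ be the integer whose $L$ binary digits are $z_1\cdots z_{j-1}10\cdots0$.
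An objection at position $j$ is a bet that pays $\omega^j$ times
\[
Y(x,z,j)\equiv(2z_j-1)\big(x-(1-x)K^{-2\nu(z,j)}\big)\in[-1,1].
\]
With $\epsilon_1=1$ and $\epsilon_2=-1$, the net payment to agent 1 is
\begin{equation}\tag{\texttt{BET}}\label{eq:bet}
y(x,a)\equiv\sum\nolimits_{i\text{ objects}}\epsilon_i\,\omega^{j_i}\,Y(x,z,j_i)\in[-1,1].
\end{equation}

\textit{Rewards and transitions.}
The base game $\mathtt B[\mathtt Z]$ is zero-sum and has four rules.
\begin{itemize}
\item[1.] In state $\bot$, settle at $-1$.
\item[2.] In state $(c,x)$, if agent 1 plays \texttt{stop}, settle at $2x-1$.
\item[3.] In state $(c,x)$, if both actions are regular and someone objects, settle at $y(x,a)$.
\item[4.] In state $(c,x)$, if both actions are regular and nobody objects, put $k'=(c,z)$. Agent 1 receives $\eta\,r(k',b_1,b_2)$, and the next state is drawn from $p_{F(k',b_1,b_2)}$.
\end{itemize}
The rules use only the state and the actions.
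In particular, they cannot read the string $\ell$ stored in the belief.

At the belief $p_k$ with $k=(c,\ell)$, agent $i$ is \textit{truthful} if she ignores her type, reports her digits of $\ell$ correctly, draws $j_i$ uniformly from $I_{-i}$, and claims $\chi_i=\ell_{j_i}$.
A regular action is \textit{false} if its report or its claimed digit disagrees with $\ell$.

\begin{lemma}\label{lem:audit}
Suppose that agent $i$ is truthful at $p_k$.
Condition on any rule and any positive-probability type of her opponent, and let the opponent play a false regular action.
Then $\mathbb E[\epsilon_i\,y(x,a)]\ge2\omega^{L+1}$.
\end{lemma}

The proof is in Appendix~\ref{app:audit}.
The odds in \eqref{eq:pk} are so far apart that no signal carries a posterior across a betting threshold.
The weights $\omega^j$ make the bet on the first wrong digit outweigh all later bets.

\subsection{Simulation of Observed-State Games}

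\begin{theorem}\label{thm:sim}
Let $\mathtt Z$ be an observed-state game with at most $N_02^{L_1+L_2}$ states, rewards in $[-1,1]$ and deterministic transitions.
Fix any noisy menus on $2N_0+1$ states.
The game $\mathtt B[\mathtt Z]$ has rewards in $[-1,1]$, does not depend on $\delta$, and has
\[
|A_1|=2^{L_1+1}L_2|B_1|+1,\qquad|A_2|=2^{L_2+1}L_1|B_2|.
\]
For every $\delta\in(0,1)$ it has a PPME, and
\begin{equation}\tag{\texttt{SIM}}\label{eq:sim}
v_\lambda(p_k)=\eta\,u_\lambda(k)\quad\text{for every state $k$ of $\mathtt Z$}.
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:three}
Fix noisy menus on three states.
Let $\mathtt Z$ have $N\ge2$ states, at most $b$ actions per agent, rewards in $[-1,1]$, and transition probabilities that are multiples of $1/D$.
Then \eqref{eq:sim} holds for all $\delta$ in a three-state SGIA with at most $4bD\sqrt N\lceil\log_4N\rceil+1$ actions per agent.
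For rational rewards, this game, $\eta$ and the beliefs $p_k$ can be computed in time polynomial in $D$ and the size of $\mathtt Z$.
\end{corollary}

Both are proved in Appendix~\ref{app:sim}.
Consider the task of comparing a discounted or limit value with a rational number, or of computing it to a given number of bits.
With three observed states, it takes polynomial time \cite{HKLMT}.
With three states seen through noisy menus, it is at least as hard as for observed-state games with arbitrarily many states and transition probabilities in $\{0,\frac12,1\}$.

The next proposition shows exactly what the third state is needed for.

\begin{proposition}\label{prop:two}
\textup{(i)} Fix $\delta$ and noisy menus on two states.
For every $\mathtt Z$ as in Corollary~\ref{cor:three}, a two-state SGIA with the same bound on actions has a PPME and satisfies \eqref{eq:sim} at this $\delta$, for some $\eta>0$.

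\textup{(ii)} There is a deterministic $\mathtt Z$ such that no two-state SGIA, with any menus, fixed beliefs $p_k$ and fixed $\eta>0$, satisfies \eqref{eq:sim} for all $\delta$.
\end{proposition}

The proof is in Appendix~\ref{app:two}.

\subsection{The Size of a Value-Preserving Reduction}

\begin{theorem}\label{thm:size}
Let $d\ge3$ and $m\ge9$, and fix any noisy menus on $d$ states.
There are a zero-sum base game with at most $m$ actions per agent, a history $h$, a number $\eta>0$, and an integer
\[
n\ge\frac{d\,m^2}{512\,(\log_2m)^2}
\]
with the following properties.
\begin{itemize}
\item[(i)] A PPME exists for every $\delta$. All of them have the same value $J_1(h)$, and $J_1(h)\sim\eta\,\lambda^{2^{-n}}$ as $\lambda\to0$.
\item[(ii)] Consider an observed-state game with $d'$ states, at most $m'$ actions per agent, and data independent of $\delta$.
If its value from a fixed initial distribution is $c_0+(c_1+o(1))J_1(h)$ as $\lambda\to0$, for constants $c_0$ and $c_1\ne0$, then
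\[
d'\log_2m'\ge n.
\]
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:size}.
Lemma~\ref{lem:shapley}(ii) gives an exact reduction with $d'\le dm^2$ and $m'\le\max_i|G_i|m^{|\Theta_i|}$.
When $|G_i|$ and $|\Theta_i|$ are bounded, it has $d'\log m'=O(dm^2\log m)$, so Theorem~\ref{thm:size} is tight up to a factor $O(\log^3m)$.
A reduction with polynomially many actions in $m$ needs $\Omega(dm^2/\log^3m)$ states.
One that keeps $d$ states needs $2^{\Omega(m^2/\log^2m)}$ actions.

\subsection{Discussion}

The history space $H=S\times A$ of \cite{ZZ} is thus close to the smallest possible state space, and each of the factors $|S|$, $|A_1|$ and $|A_2|$ contributes.
The bound on $n$ does not involve $\Lambda$.
Better sensors therefore do not improve this bound as long as they stay noisy, although observing the state brings $n$ down to at most $d\log_2m$.

Three restrictions remain.
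First, the scale $\eta$ is small: for fixed menus it is $2^{-\Theta(N\log N)}$ in Corollary~\ref{cor:three}.
Hence Theorem~\ref{thm:size} concerns exact values and orders of convergence, and gives no size bound for a fixed additive error.
Second, Theorem~\ref{thm:size} concerns zero-sum target games, while Theorem~\ref{thm:error} allows costs that destroy the constant sum.
Third, Definition~\ref{def:noisy} excludes signals that sometimes reveal the state with certainty.
We do not know whether the size bound holds for such signals, or whether its logarithmic gap can be closed.

%=====================================================================
%=====================================================================
\appendix

\subsection{Proof of Lemma \ref{lem:shapley}}\label{app:shapley}

The right side of \eqref{eq:SH} is a $\delta$-contraction in the supremum norm, and it evaluates $v$ only at the beliefs $T(\cdot|h)$.
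This gives existence, uniqueness and (i).

For (ii), let the plans $\sigma$ in state $h$ lead to the state $(s,a)$ with probability $T(s|h)P(a|s,\sigma)$, and let the reward be the corresponding mean of $R(s,a)$.
The Shapley equation of this game is \eqref{eq:SH} at the beliefs $T(\cdot|h)$.

For (iii), note that a rule with a mixed policy is a mixture of plans.
Given $h_t$, the state $s_t$ is independent of all earlier types and choices.
Against a stationary opponent, an agent therefore faces the same Markov decision problem on $H$ in the SGIA as in the game of (ii).
That problem has a pure stationary solution, which is an allowed deviation.
So a profile is a PPME exactly when it is an equilibrium of the game of (ii) from every state.
By Shapley's theorem \cite{Shapley} and the one-stage deviation principle, this is the stated saddle-point condition, and the payoff is the value.
\hfill$\square$

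\subsection{Proof of Lemma \ref{lem:approx}}\label{app:approx}

Put $\bar f(x)=|x|-f(x)$.
Both $f$ and $\bar f$ satisfy the hypotheses, with the same $\rho\le1$.
In particular, both are continuous, nonnegative and nondecreasing.

Let $w$ minimize $\varepsilon=\max_{p\in\Delta(S)}|f(p)-w\cdot p|$, and assume $\varepsilon>0$.
Consider the vectors $\operatorname{sign}(f(p)-w\cdot p)\,p$ at the points $p$ that attain the maximum.
Their convex hull contains $0$, since otherwise a separating vector would improve $w$.
By Carath\'eodory's theorem, $0$ is a convex combination of at most $d+1$ of them.
Summing coordinates shows that each sign has total weight $1/2$.
Doubling the weights gives $x_1,\dots,x_M,y_1,\dots,y_{M'}\in\mathbb R^S_+$, with $M,M'\ge1$ and $M+M'\le d+1$, such that
\[
\sum_jx_j=\sum_ky_k\equiv z\in\Delta(S),\quad\sum_jf(x_j)-\sum_kf(y_k)=2\varepsilon.
\]
Put $\alpha=\sum_j\bar f(x_j)$ and $\zeta=\sum_kf(y_k)$, so that $\alpha+\zeta=1-2\varepsilon$.
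We must show that $\alpha+\zeta\ge\max\{1/d,\rho/(d-1)\}$.

Let $\wedge$ denote the coordinatewise minimum.
Monotonicity gives $\bar f(x_j)+f(y_k)\ge|x_j\wedge y_k|$.
Also $(x_j\wedge y_k)(s)\ge x_j(s)y_k(s)/z(s)$, where $0/0=0$.
Summing over $j,k,s$ yields $M'\alpha+M\zeta\ge1$.
Hence $\alpha+\zeta\ge1/\max\{M,M'\}\ge1/d$, and we are done if $\max\{M,M'\}\le d-1$.
Otherwise, exchanging $f$ and $\bar f$ if necessary, we may assume $M=d$ and $M'=1$.
Then $\zeta=f(z)$.
Let $\mu=\min_{\Delta(S)}f$.

\smallskip\noindent\textit{Case $d\ge3$.}
Let $t=z(s_0)\le1/d$ be the smallest coordinate of $z$.
Deleting the coordinate $s_0$ from $x_j$ leaves a vector that is at most $\big(\sum_{s\ne s_0}x_j(s)/z(s)\big)z$.
Thus
\[
f(x_j)\le x_j(s_0)+\zeta\sum\nolimits_{s\ne s_0}x_j(s)/z(s).
\]
Summing over $j$ gives $1-\alpha\le t+(d-1)\zeta$.

Let $q\in\Delta(S)$ satisfy $f(q)=\mu$, and choose $s_1$ with $q(s_1)\ge1/d\ge t$.
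Then $te_{s_1}\le q$, and so
\[
\alpha\ge z(s_1)\bar f(e_{s_1})\ge t-f(te_{s_1})\ge t-\mu.
\]
The two inequalities give $2\alpha+(d-1)\zeta\ge1-\mu\ge\rho$.
As $d-1\ge2$, we obtain $\alpha+\zeta\ge\rho/(d-1)$.

\smallskip\noindent\textit{Case $d=2$.}
We must show $2\varepsilon\le1-\rho$, and we may assume $\rho>1/2$.
Identify $p\in[0,1]$ with $(1-p)e_0+pe_1$.
Let $q$ minimize and $q'$ maximize $f$ on $[0,1]$, with the states labeled so that $q<q'$.
Since $f$ is $1$-Lipschitz on $[0,1]$, we have $q\le1-\rho<\frac12<q'$.
Put $\mu'=\bar f(q')$, so that $\mu+\mu'=1-\rho$.
Put $\Phi=f(x_1)+f(x_2)$, so that $2\varepsilon=\Phi-f(z)$.

Suppose that $z\ge q'$.
The vector $z$ is at most $z/q'\le2$ times the vector $q'$, so $\bar f(z)\le2\mu'$.
Since $\Phi\le\max_{[0,1]}f=1-\mu'$, we get $2\varepsilon\le\mu'\le1-\rho$.

For $z<q'$, we use $f(e_0)\le\mu/(1-q)$ and $f(x)\le x(1)+x(0)f(e_0)$, which give
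\begin{equation}\label{eq:Phi}
\Phi\le z+\mu\,\frac{1-z}{1-q}.
\end{equation}
If $q\le z<q'$, then $\Phi\le z+\mu$.
The vector $z$ is at least $z$ times the vector $q'$, so $f(z)\ge z(1-\mu')$.
Thus $2\varepsilon\le\mu+\mu'$.
If $z<q$, then \eqref{eq:Phi} and $f(z)\ge\mu$ bound $2\varepsilon$ by an affine function of $z$.
This function equals $\mu q/(1-q)\le\mu$ at $z=0$ and equals $q$ at $z=q$.
Both numbers are at most $1-\rho$.
\hfill$\square$

\subsection{Proof of Theorem \ref{thm:error}}\label{app:error}

\noindent\textit{Upper bound.}
Let $\underline v$ and $\overline v$ be the infimum and supremum of $v_\lambda$, and put $Q=\lambda+\delta(\overline v-\underline v)$.
The function $\widehat W=(W_{v_\lambda}-\delta\underline v)/Q$ takes values in $[0,1]$.
For $x\in\mathbb R^S_+$, define
\[
f(x)=\val_\sigma\sum\nolimits_{s,a}x(s)P(a|s,\sigma)\widehat W(s,a).
\]
Adding $y\ge0$ to $x$ raises each matrix entry by an amount in $[0,|y|]$, so Lemma~\ref{lem:approx} applies.
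On $\Delta(S)$ we have $v_\lambda=\delta\underline v+Qf$.
Hence $\overline v-\underline v=Q\rho$, which gives $Q=\lambda/(1-\delta\rho)$.
Constants are linear on $\Delta(S)$, so some $w$ satisfies
\[
2\,|v_\lambda(p)-w\cdot p|\le\frac{\lambda}{1-\delta\rho}\Big(1-\max\Big\{\frac1d,\frac{\rho}{d-1}\Big\}\Big).
\]
The right side increases in $\rho$ on $[0,\frac{d-1}d]$.
On $[\frac{d-1}d,1]$ it is a ratio of affine functions, and hence monotone.
Its maximum is therefore at $\rho=\frac{d-1}d$ or at $\rho=1$, where it equals $\frac{(d-1)\lambda}{1+(d-1)\lambda}$ and $\frac{d-2}{d-1}$, respectively.
This proves the first claim of (i).

Put $w_1=w$ and $w_2(s)=1-w(s)$, and fix $a^\circ\in A$.
Define $C^*_i(s,a_i^\circ)$ by
\[
\lambda\big(R_i(s,a^\circ)+C^*_i(s,a^\circ_i)\big)+\delta\,w_i\cdot T(\cdot|s,a^\circ)=w_i(s).
\]
For $a_i\ne a_i^\circ$, let $C^*_i(s,a_i)$ be so negative that no one-period deviation pays in any state.
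Always playing $a^\circ$ is then a PI-PPME with $J^*_{i,t}(h)=w_i\cdot T(\cdot|h)$.
Lemma~\ref{lem:shapley}(iii) and $J_2=1-J_1$ complete the proof of (i).

\smallskip\noindent\textit{Lower bound.}
Give agent 2 a single action, and give both agents a single uninformative rule.
A PPME then exists, because agent 1 solves a finite Markov decision problem.
In any PI-PPME, the value of agent 1 after seeing $h$ and $s$ in period $t$ is
\[
w_t(s)=\max_a\big\{\lambda\big(R(s,a)+C^*_{1,t}(s,a)\big)+\delta J^*_{1,t+1}(s,a)\big\},
\]
which does not depend on $h$.
Thus $J^*_{1,t}(h)=w_t\cdot T(\cdot|h)$.

Suppose that the beliefs $T(\cdot|h)$ include $e_s$ for all $s$ in a set $S'$, with $v_\lambda(e_s)=1$, and also the uniform belief on $S'$, with value $U$.
An error of at most $\varepsilon$ forces the average of $w_t$ over $S'$ to be at least $1-\varepsilon$ and at most $U+\varepsilon$.
So the transformation error is at least $(1-U)/2$.

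In both of the following games, agent 1 can guess any state of $S'$.
A correct guess pays $1$ and leaves the state unchanged, so $v_\lambda(e_s)=1$ on $S'$.
Everything else pays $0$.

In the first game, $S'=S$, and a wrong guess redraws the state uniformly.
Then $U=\frac1d+\frac{d-1}d\delta U$, so $1-U=\frac{(d-1)\lambda}{1+(d-1)\lambda}$.

In the second game, $S$ consists of $S'$ and one absorbing state, and a wrong guess leads to the absorbing state.
An additional action, used in $S'$, redraws the state uniformly from $S'$.
Then $U=\max\{\frac1{d-1},\delta U\}$, so $1-U=\frac{d-2}{d-1}$.

One of the two games has error at least $E(d,\lambda)$, and equality follows from (i).
\hfill$\square$

\subsection{Proof of Lemma \ref{lem:audit}}\label{app:audit}

Let $o$ be the conditional odds of $x=1$ against $x=0$.
By \eqref{eq:pk} and $\Lambda=K/2$,
\begin{equation}\label{eq:odds}
2K^{-2\ell-2}\le o\le\tfrac12K^{-2\ell}\le\tfrac12.
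\end{equation}
For an integer $0\le\nu\le2^L$, put $t=K^{-2\nu}\ge3\gamma$.
Then
\[
\mathbb E[x-(1-x)t]=\frac{o-t}{1+o}.
\]
If $\ell<\nu$, then $o\ge2t$, and this mean is at least $\gamma$.
If $\ell\ge\nu$, then $o\le t/2$, and it is at most $-\gamma$.

Suppose that $z$ and $\ell$ agree before position $j$.
Then $\ell<\nu(z,j)$ exactly when $\ell_j=0$.
Hence, for such $j$,
\begin{equation}\label{eq:sign}
\mathbb E\,Y(x,z,j)\ \begin{cases}\ge\gamma&\text{if }z_j\ne\ell_j,\\ \le-\gamma&\text{if }z_j=\ell_j.\end{cases}
\end{equation}
The opponent's action determines $z$, his position $j'\in I_i$, and whether he objects.
The position $j_i$ is independent of $x$.

If $z=\ell$, agent $i$ never objects.
The opponent's claimed digit is then false, so he objects.
By \eqref{eq:sign}, $\mathbb E[\epsilon_iy]\ge\omega^{j'}\gamma\ge\omega^L\gamma\ge2\omega^{L+1}$.

If $z\ne\ell$, let $j^*$ be the first position where they differ.
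Then $j^*\in I_{-i}$, and so $j'\ne j^*$.
There are three contributions to $\mathbb E[\epsilon_iy]$.
\begin{itemize}
\item Agent $i$ draws $j_i=j^*$ with probability at least $1/L$, and then objects. By \eqref{eq:sign}, this contributes at least $\omega^{j^*}\gamma/L=4\omega^{j^*+1}$.
\item Her other objections have $j_i>j^*$. Together they contribute at least $-\omega^{j^*+1}$.
\item An objection by the opponent contributes a positive amount if $j'<j^*$, by \eqref{eq:sign}, and at least $-\omega^{j^*+1}$ if $j'>j^*$.
\end{itemize}
The total is at least $2\omega^{j^*+1}\ge2\omega^{L+1}$.
\hfill$\square$

\subsection{Proofs of Theorem \ref{thm:sim} and Corollary \ref{cor:three}}\label{app:sim}

The sizes and the reward bound follow from the construction.
The beliefs $p_k$ and $q_y$ are distinct, and they include every $T(\cdot|h)$.
On these beliefs define
\[
v(p_k)=\eta\,u_\lambda(k),\qquad v(q_y)=y.
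\]
We show that $v$ solves \eqref{eq:SH} on them.
Settling at $y$ gives $W_v=\lambda y+\delta y=y$.
Rule 4 gives
\begin{equation}\label{eq:peace}
W_v=\eta\big(\lambda r(k',b_1,b_2)+\delta u_\lambda(F(k',b_1,b_2))\big)\in[-\eta,\eta].
\end{equation}
In particular, $|W_v|\le1$ everywhere.

At $q_y$, the action \texttt{stop} yields $1$ in state $\top$ and $-1$ in state $\bot$, so it guarantees $y$.
No pair of plans yields more, since state $\bot$ always yields $-1$.
Thus \texttt{stop} and any plan of agent 2 form a saddle point with value $y$.

At $p_k$, let agent $i$ be truthful, and let her draw $b_i$ from an optimal mixed action of the matrix game $\lambda r(k,\cdot)+\delta u_\lambda(F(k,\cdot))$.
That matrix game has value $u_\lambda(k)$.
We claim that
\begin{equation}\label{eq:guarantee}
\mathbb E[\epsilon_iW_v]\ge\epsilon_i\,\eta\,u_\lambda(k)
\end{equation}
given any rule, positive-probability type and action of her opponent.
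The right side is at most $\eta$.
\begin{itemize}
\item If the action is regular and not false, then nobody objects and $k'=k$. Now \eqref{eq:guarantee} follows from \eqref{eq:peace} and the choice of $b_i$.
\item Suppose that the action is regular and false. Since $y(x,a)=0$ when nobody objects, we always have $|W_v-y(x,a)|\le\eta$. Lemma~\ref{lem:audit} gives $\mathbb E[\epsilon_iW_v]\ge2\eta-\eta=\eta$.
\item If the action is \texttt{stop}, then $i=2$. By \eqref{eq:odds}, $\mathbb E[-W_v]=(1-o)/(1+o)\ge1/3\ge\eta$.
\end{itemize}
So the two truthful strategies form a saddle point with value $\eta u_\lambda(k)$.

Lemma~\ref{lem:shapley}(i) now gives \eqref{eq:sim}.
The saddle strategies ignore the types, so they can be combined with any pure selection policies.
By Lemma~\ref{lem:shapley}(iii), they form a PPME.
This proves Theorem~\ref{thm:sim}.

For the corollary, let each agent of $\mathtt Z$ also name a residue modulo $D$.
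For each $(k,b_1,b_2)$, assign the residues to the successor states in proportion to their probabilities.
Move to the state assigned to the sum of the two named residues.
Either agent can make this sum uniform by choosing her residue uniformly and independently of her move.
Hence $u_\lambda$ also solves the Shapley equation of the new game, which is deterministic and has at most $bD$ actions per agent.

Apply Theorem~\ref{thm:sim} with $N_0=1$ and $L_1=L_2=\lceil\log_4N\rceil$.
Then $2^{L_1}<2\sqrt N$, which gives the bound on actions.
Since $2^L<4N$ and $\Lambda$ is fixed, the numbers $\eta$, $p_k(s)$ and $y(x,a)$ are rationals with $O(N\log N)$ bits.
The construction therefore takes polynomial time.
\hfill$\square$

\subsection{Proof of Proposition \ref{prop:two}}\label{app:two}

(i) Use the construction of Corollary~\ref{cor:three}, but delete the state $\bot$ and the action \texttt{stop}.
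Put $\eta=\lambda\omega^{L+1}$.
Let settling at $y$ now mean that agent 1 receives $y$ and the next state is drawn from $p_{k^\circ}$, for one fixed $k^\circ$.
With $v(p_k)=\eta u_\lambda(k)$, formula \eqref{eq:peace} still holds, and $|W_v-\lambda y(x,a)|\le\eta$ for all actions.
Against a false action, Lemma~\ref{lem:audit} gives the truthful agent at least $2\lambda\omega^{L+1}-\eta=\eta$.
So \eqref{eq:guarantee} holds, and we conclude as in Appendix~\ref{app:sim}.

(ii) Let $\mathtt Z$ have absorbing states $0$ and $1$ with rewards $0$ and $1$, and a state $2$ that pays $1$ and moves to state $0$.
Its values are $0$, $1$ and $\lambda$.
If \eqref{eq:sim} holds, then $p_0\ne p_2$.
With two states, it follows that $p_1=(1-t)p_0+tp_2$ for a fixed real $t$.
After an affine rescaling of the rewards, Theorem~\ref{thm:error}(i) shows that $v_\lambda$ is within $O(\lambda)$ of a linear function.
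Hence
\[
\eta=v_\lambda(p_1)=(1-t)v_\lambda(p_0)+t\,v_\lambda(p_2)+O(\lambda)=O(\lambda),
\]
which contradicts $\eta>0$.
\hfill$\square$

\subsection{Proof of Theorem \ref{thm:size}}\label{app:size}

\noindent\textit{A slowly converging game.}
We use a discounted variant of Purgatory \cite{HKM,HIM}.
Slow convergence in Purgatory is known; we derive the exact rate of this variant for completeness.
The game $\mathtt Z_n$ has an absorbing state $0$ with reward $0$, an absorbing state $*$ with reward $1$, and states $1,\dots,n$.
Each agent has two actions.
In state $k\in\{1,\dots,n\}$,
\begin{itemize}
\item equal actions pay $0$ and lead to $k-1$;
\item the pair $(1,2)$ pays $1$ and leads to $*$;
\item the pair $(2,1)$ pays $1$ and leads to $n$.
\end{itemize}
Write $u_k=u_\lambda(k)$ and $w=\lambda+\delta u_n\in(0,1]$.
With $a=\delta u_{k-1}$, the number $u_k$ is the value of
$\left(\begin{smallmatrix}a&1\\ w&a\end{smallmatrix}\right)$.
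If $u_{k-1}<w$, this matrix game is completely mixed, and
\[
w-u_k=\frac{(w-a)^2}{1+w-2a},\qquad1-u_k=\frac{(1-a)^2}{1+w-2a}.
\]
Since $u_0=0<w$, induction gives $u_k<w$ and these formulas for every $k$.

The function $\varphi(x)=(w-x)/(1-x)$ is positive and nonincreasing on $[0,w)$.
Put $t_k=\varphi(u_k)$.
Then
\[
t_0=w,\qquad t_n=\lambda,\qquad\sqrt{t_k}=\varphi(\delta u_{k-1})\ge t_{k-1}.
\]
Hence $w\le\lambda^{2^{-n}}$.
For small $\lambda$ we thus have $w\le1/2$, and so $|\varphi'|\le2$ on $[0,w)$.
This gives
\[
\sqrt{t_k}-2\lambda\le t_{k-1}\le\sqrt{t_k}.
\]
Induction on $j$ yields $t_{n-j}\sim\lambda^{2^{-j}}$ as $\lambda\to0$.
Therefore
\begin{equation}\label{eq:slow}
u_\lambda(n)=(w-\lambda)/\delta\sim\lambda^{2^{-n}}.
\end{equation}

\smallskip\noindent\textit{Part (i).}
Let $l\ge1$ be the largest integer with $4l2^l+1\le m$.
Maximality gives $8(l+1)2^l\ge m$.
Since $l+1\le\log_2m$, we have $2^l\ge m/(8\log_2m)$.
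Put $N_0=\lfloor(d-1)/2\rfloor\ge d/4$ and $n=N_04^l-2$.
Then
\[
n\ge\tfrac12N_04^l\ge\frac{dm^2}{512(\log_2m)^2}.
\]
Apply Theorem~\ref{thm:sim} to $\mathtt Z_n$ with $L_1=L_2=l$.
Each agent has at most $4l2^l+1\le m$ actions.
If $d$ is even, add one state that settles at $-1$ and is never entered; this changes nothing in Appendix~\ref{app:sim}.
State $n$ is a successor state in $\mathtt Z_n$, so rule 4 provides a history $h$ with $T(\cdot|h)=p_n$.
Now (i) follows from Lemma~\ref{lem:shapley}(iii), \eqref{eq:sim} and \eqref{eq:slow}.

\smallskip\noindent\textit{Part (ii).}
We use the following theorem of Attia and Oliu-Barton \cite[Result~3(iii) and the comments after it]{AO}.
In a finite zero-sum stochastic game, the normalized value at each state has a limit as $\lambda\to0$ and differs from it by $O(\lambda^{1/M})$.
Here $M$ is the product, over all states, of the smaller of the two numbers of actions.

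For the game in (ii), $M\le(m')^{d'}$.
The same estimate holds from any fixed initial distribution, by averaging.
By (i) and the hypothesis, the value tends to $c_0$ and differs from $c_0$ by $(c_1\eta+o(1))\lambda^{2^{-n}}$.
Since $c_1\eta\ne0$, we must have $2^{-n}\ge1/M$.
Hence $(m')^{d'}\ge2^n$.
\hfill$\square$

\end{document}
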